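# Robustness analysis of closed-loop experiments for high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bako's analysis of maximum correntropy estimation ties the correctable proportion of outliers to a richness measure $\rho_\alpha(X)$ of the regressors, and never allows more than $\rho_\alpha(X)/2$. We determine how far this can be improved when the regressors are chosen from past outputs. The setting is worst-case, with $N$ freely assignable unit regressors in $\mathbb R^n$ and noise bounded by a known $\varepsilon$ outside a known proportion $\delta$ of the samples. We work in the limit $n\to\infty$, $N/n\to\infty$, with $\alpha\sqrt n$ fixed.

For every number of stages, we find the exact threshold on $\delta$ below which the feasible parameter set can be forced to have diameter at most $2\varepsilon/\alpha$. If the best attainable richness $\rho$ is at most $0.31$, unlimited feedback raises this threshold from $\rho/2$ to exactly $\rho$. Below each threshold, a correntropy estimator with kernel $\exp(-\gamma|\cdot|^p)$, $p$ large, has error at most $2\varepsilon/\alpha$. We also obtain the closed-loop minimax error for $\delta\le0.13$, and show that feedback divides the minimax error by $\sqrt2$ as $\delta\to0$ and by $4$ as $\delta\to1/2$.

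## 1 Introduction

The ability of an estimator to withstand outliers depends on the experiment that supplies its data. If few regressors are sensitive to some direction of the parameter space, corrupting the corresponding outputs hides a large error in that direction. Bako [1] quantified this for a class of maximum correntropy estimators (MCE). He introduced a richness measure $\rho_\alpha(X)$, the least proportion of regressors whose correlation with a given direction is at least $\alpha$, and bounded the estimation error in terms of it. For unit regressors and dense noise of level $\varepsilon$, his theorem gives at best the error $2\varepsilon/\alpha$ with a proportion $\rho_\alpha(X)/2$ of outliers.

When the regressors are fixed in advance, the factor $1/2$ is the usual barrier of half the minimum distance. An experimenter can often look at the early outputs before choosing the later regressors, and the argument behind that barrier then no longer applies.

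**Contribution.** We answer three questions. Throughout, the regressors are freely assignable unit vectors, the bounds on the noise are known, $\alpha=a/\sqrt n$ with $a$ fixed, and both $n$ and $N/n$ are large. The best attainable richness is then $\rho=\mathbb P(|Z|>a)$, with $Z$ standard Gaussian.

- *Is half the richness the limit of outlier correction?* It is not. We determine the proportion of outliers up to which a closed-loop experiment can confine the parameter to a set of diameter $2\varepsilon/\alpha$ (Theorem 5). For $a\ge1$ it equals $\rho$, twice the open-loop value. An estimator from the class of [1], with loss $|\cdot|^p$ and $p$ large, has error at most $2\varepsilon/\alpha$ at any smaller proportion (Corollary 6).
- *How much feedback is needed?* The threshold is found for every number of stages. For $a\ge3/2$ it has a closed form and converges geometrically. A single redesign of the experiment then gives $\rho-\rho^2/2$ (Proposition 8).
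- *How small can the estimation error be made?* For up to $13\%$ of outliers we find the minimax error over all experiments and estimators. It would be no smaller if the positions of the outliers were disclosed after the experiment. The gain over open loop tends to $\sqrt2$ for rare outliers and to $4$ near breakdown (Theorem 9).

The analyses of the MCE in [1, 6] take the data as given, as do recent minimax results for corrupted responses with random regressors [7]. Feasible sets that tolerate outliers are standard in bounded-error estimation [2, 11], and a minimum-distance description of the open-loop problem underlies analog coding [12]. We claim no novelty for the open-loop threshold $\rho/2$. With bounded noise alone, feedback is known not to reduce the worst-case diameter [14, 15]. Filmus, Moran and Nesterova [8] recently determined the limiting minimax error of adaptive linear queries in that outlier-free model.

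The closest results involving both feedback and gross errors concern finite alphabets. Feedback raises the correctable proportion for binary codes from $1/4$ to $1/3$ [3, 13], and limited numbers of rounds are studied in [5, 10]. Those works allow arbitrary questions about a message from a finite set. Here the questions are linear, the candidates form a continuum, and even the uncorrupted answers are inexact.

We borrow two ideas from that literature. One is Berlekamp's final attack on two surviving candidates [3]. The other is to list-decode a block and then design questions that separate the list [10]. The main new ingredient is Lemma 3, where a subspace of bounded dimension replaces the list and the misfit of every other parameter is bounded sharply through its distance to that subspace. The greedy construction of the subspace is in the spirit of weak regularity lemmas [9].

**Outline.** Section 2 describes the model and recalls the guarantee of [1]. Section 3 contains the results and their proofs. Section 4 evaluates the formulas on a few cases, and Section 5 concludes.

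**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $P_V$ for the orthogonal projection onto a subspace $V$, and $\mathbb I=\{1,\dots,N\}$. The radius $\operatorname{rad}\Theta$ of a set is that of its smallest enclosing ball. The empty set has radius and diameter zero. For $Z$ standard Gaussian, let
$$G(u)=\mathbb P(|Z|>u),\qquad H=1-G,\qquad g(r)=G(1/r),\qquad h=1-g,$$
with $1/0=\infty$ and $G(\infty)=0$. Put $c_0=\sqrt{2/\pi}$. Since $H$ is concave on $[0,\infty)$, with $H(0)=0$ and $H'(0)=c_0$,
$$H(u)\le c_0u,\qquad H((1+\sigma)u)\le H(u)+\sigma\qquad(u,\sigma\ge0).\tag{1}$$
The function $g$ is nondecreasing and $1$-Lipschitz, because $0\le g'\le2c_0/e$.

## 2 Robust regression in closed loop

### 2.1 The data-generating system

The outputs are
$$y_t=x_t^\top\theta^o+v_t,\qquad t\in\mathbb I,\tag{2}$$
where $\theta^o\in\mathbb R^n$ is unknown and unrestricted.

**Assumption 1.** The experimenter may choose any unit vector as $x_t$.

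**Assumption 2.** For known $\varepsilon>0$ and $\delta\in(0,1/2)$, the inequality $|v_t|>\varepsilon$ holds for at most $\delta N$ indices. The noise is otherwise arbitrary.

An *$m$-stage experiment* consists of integers $0=N_0\le N_1\le\dots\le N_m=N$ and deterministic rules that give $x_t$, for $N_{j-1}<t\le N_j$, as a function of $y_1,\dots,y_{N_{j-1}}$. The case $m=1$ is open loop. We write $m=\infty$ when each $x_t$ may depend on all earlier outputs.

The information in the data is summarized by the *feasible set*
$$\Theta=\Theta(\varepsilon,\delta)=\Big\{\theta:\ \big|\{t\in\mathbb I:|y_t-x_t^\top\theta|>\varepsilon\}\big|\le\delta N\Big\}.$$
It contains $\theta^o$, and each of its points would have produced the same data under an admissible noise sequence. Hence any estimate in $\Theta$ has error at most $\operatorname{diam}\Theta$, and the smallest error that can be guaranteed is $\operatorname{rad}\Theta$.

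**Problem.** Find how small an $m$-stage experiment can make $\operatorname{diam}\Theta$ and $\operatorname{rad}\Theta$, uniformly over all output sequences.

### 2.2 Maximum correntropy estimation

The MCE of [1] returns the maximizers of
$$\Phi(\theta)=\frac1N\sum_{t\in\mathbb I}\exp\big(-\gamma\ell(y_t-x_t^\top\theta)\big).\tag{3}$$
Here $\gamma>0$, and $\ell\ge0$ is even, nondecreasing on $\mathbb R_+$ and zero only at $0$. It also satisfies $\ell(r-s)\ge\alpha_\ell\ell(r)-\ell(s)$ for some $\alpha_\ell>0$. All powers $|\cdot|^p$ with $p\ge1$ qualify. For $X=[x_1\ \cdots\ x_N]$, the richness measure is
$$\rho_\alpha(X)=\min_{\|\eta\|=1}\frac1N\big|\{t:|x_t^\top\eta|\ge\alpha\}\big|.$$

Suppose that $\ell$ is strictly increasing on $\mathbb R_+$ and that there are $\delta N$ outliers. Put $\kappa=e^{-\gamma\ell(\varepsilon)}$ and abbreviate $\rho_\alpha(X)$ to $\rho_\alpha$. The main theorem of [1] assumes
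$$\frac{\rho_\alpha}{1+\kappa}+\kappa(1-\delta)>1\tag{4}$$
and bounds the error by the number $B$ defined by
$$\ell(\alpha B)=\frac{\ln(1/\mu)}{\gamma\alpha_\ell},\qquad \mu=\frac{\rho_\alpha+\kappa(1+\kappa)(1-\delta)-1-\kappa}{\rho_\alpha-\delta}.$$

The left side of (4) is convex in $\kappa\in[0,1]$ and is at most $1$ at $\kappa=0$. So (4) implies the same inequality at $\kappa=1$, which reads $\delta<\rho_\alpha/2$. Moreover,
$$(\kappa^2-\mu)(\rho_\alpha-\delta)=(1-\rho_\alpha)(1-\kappa^2)+\kappa\delta\ge0,$$
which gives $\ell(\alpha B)\ge2\ell(\varepsilon)/\alpha_\ell\ge\ell(2\varepsilon)$. For every tuning, the theorem is therefore confined to
$$\delta<\tfrac12\rho_\alpha(X),\qquad B\ge2\varepsilon/\alpha.\tag{5}$$

Finally, let $u$ be uniform on the unit sphere and $\alpha=a/\sqrt n$. Averaging over $\eta=u$ shows that every $X$, however it was generated, satisfies
$$\rho_\alpha(X)\le\mathbb P(|u_1|\ge\alpha),\qquad\text{and}\qquad\mathbb P(|u_1|\ge\alpha)\to G(a)\quad(n\to\infty).\tag{6}$$
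Independent uniform regressors attain this limit when $N/n\to\infty$, by the uniform law of large numbers recalled below. Feedback thus cannot increase the best attainable richness.

## 3 Robustness properties of closed-loop experiments

Multiplying $\theta^o$, the outputs and $\varepsilon$ by a common factor only rescales $\Theta$. In Section 3.1 and in the proofs of Theorems 5 and 9, we therefore take $\varepsilon=1/\sqrt n$, so that $\varepsilon/\alpha=1/a$.

### 3.1 Data informativity

The first lemma describes one stage of the experiment. Property (a) is a richness property. Property (b) says that a prescribed small subspace can be probed almost perfectly at the same time. Property (d) says that all unusually good fits to the outputs are explained by one small subspace.

**Lemma 3.** *For every $\tau\in(0,1)$ there is an integer $L$, and for every integer $d$ there are then constants $n_0,C$, such that the following holds. Let $n\ge n_0$, $M\ge Cn$, and let $V\subset\mathbb R^n$ be a subspace of dimension at most $d$. There exist unit vectors $x_1,\dots,x_M$ such that, for every $y\in\mathbb R^M$, the misfit rate*
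$$F(\theta)=\frac1M\big|\{t:|y_t-x_t^\top\theta|>\varepsilon\}\big|$$
*has these properties.*

- **(a)** *$F(\theta)+F(\theta')\ge g(\|\theta-\theta'\|/2)-\tau$ for all $\theta,\theta'$.*
- **(b)** *$F(\theta)+F(\theta')\ge1-\tau$ whenever $\|P_V(\theta-\theta')\|\ge\tau$.*
- **(c)** *$F(\theta)+F(\theta')+F(\theta'')\ge3/2$ whenever the three points are at mutual distances at least $12$.*
- **(d)** *There is a subspace $W$, depending on $y$, with $\dim W\le L$ and $F(\theta)\ge g(\operatorname{dist}(\theta,W))-\tau$ for all $\theta$.*

The proof uses the Vapnik–Chervonenkis (VC) law [16, Thm 8.3.23]. For a class of sets of VC dimension $v\ge1$, the expected largest deviation between their probabilities and their frequencies in $M$ independent samples is at most an absolute constant times $\sqrt{v/M}$.

**Proof.** Put $\sigma=\tau/40$ and $\lambda=4/(\sigma\tau)$. Choose $L\ge3$ with
$$2+\sqrt{(L/2)\ln(3L/\sigma)}\le\tau L/2.\tag{7}$$

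*Step 1: the regressors.* Let $\xi$ be standard Gaussian in $\mathbb R^n$ and let $z=\xi+\lambda P_V\xi$. For every $\eta$,
$$\operatorname{Var}(z^\top\eta)\ge\max\{\|\eta\|^2,\ \lambda^2\|P_V\eta\|^2\}.\tag{8}$$
We have $\|z\|\le\|\xi\|+\lambda\|P_V\xi\|$ and $\mathbb E\|P_V\xi\|^2\le d$. Hence, for $n\ge n_0(\tau,d)$,
$$\mathbb P\big(\|z\|>(1+\sigma)\sqrt n\big)\le\sigma/(2L).\tag{9}$$

For a list $S=(\theta_1,\dots,\theta_k)$ with $k\le L$, define
$$K_S(x;b)=\max_{y\in\mathbb R}\big|\{i:|y-x^\top\theta_i|\le b\}\big|.$$
Since $K_S(z/\|z\|;\varepsilon)=K_S(z;\varepsilon\|z\|)$, (9) gives
$$\mathbb EK_S(z/\|z\|;\varepsilon)\le\mathbb EK_S(z;1+\sigma)+\sigma/2.$$

For fixed $k$ and $j$, the set $\{x:K_S(x;\varepsilon)\ge j\}$ is a fixed Boolean combination of the at most $L^2$ half-spaces $\{x:x^\top(\theta_i-\theta_{i'})\le2\varepsilon\}$. By Sauer's lemma, all these sets together form a class of VC dimension at most $C_1(L)n$. For $M\ge Cn$, the VC law provides a sample $x_1,\dots,x_M$ from the law of $z/\|z\|$ on which every deviation is at most $\sigma/(2L)$. Fix such a sample.

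An output $y_t$ is within $\varepsilon$ of at most $K_S(x_t;\varepsilon)$ of the numbers $x_t^\top\theta_i$. Summing the deviations over $j\le L$, we obtain, for all $y$ and $S$,
$$\sum_{i=1}^k\big(1-F(\theta_i)\big)\le\mathbb EK_S(z;1+\sigma)+\sigma.\tag{10}$$

*Step 2: properties (a)–(c).* Let $p(\eta)=\mathbb P(|z^\top\eta|\le2+2\sigma)$. By (8) and (1),
$$p(\eta)\le h(\|\eta\|/2)+\sigma,\qquad p(\eta)\le\frac4{\lambda\|P_V\eta\|}.$$
Also $\mathbb EK_S(z;1+\sigma)\le1+\sum_{i<i'}p(\theta_i-\theta_{i'})$. For $k=2$, (10) thus gives $F(\theta)+F(\theta')\ge1-p(\theta-\theta')-\sigma$. The two bounds on $p$ yield (a) and (b).

In (c), each pair has $p\le H(1/6)+\sigma\le2/15+\sigma$. The sum of the three rates is therefore at least $8/5-4\sigma\ge3/2$.

*Step 3: long lists.* Let $S$ have length $L$, and set
$$\beta_i=\operatorname{dist}\big(\theta_i,\operatorname{span}(\theta_1,\dots,\theta_{i-1})\big),\qquad Y_i=z^\top\theta_i.$$
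Given $Y_1,\dots,Y_{i-1}$, the variable $Y_i$ is Gaussian. Its conditional variance is the minimum of $\operatorname{Var}(z^\top(\theta_i-\eta))$ over $\eta$ in that span, which is at least $\beta_i^2$ by (8). So an interval of half-length $1+2\sigma$ determined by $Y_1,\dots,Y_{i-1}$ contains $Y_i$ with conditional probability at most $h(\beta_i)+2\sigma$.

Take a grid of at most $3/\sigma$ points that comes within $\sigma$ of every point of $[-1-\sigma,1+\sigma]$. For $1\le k\le L$ and $s$ in the grid, put
$$A_i^{k,s}=\mathbf 1\{|Y_i-Y_k-s|\le1+2\sigma\},\qquad Q_{k,s}=\sum_{i>k}\big(A_i^{k,s}-\mathbb E[A_i^{k,s}\mid Y_1,\dots,Y_{i-1}]\big).$$
Let $y$ attain the maximum in $K_S(z;1+\sigma)$, and let $k$ be the first index it counts. Choose $s$ with $|y-Y_k-s|\le\sigma$. Every other counted index $i$ has $i>k$ and $A_i^{k,s}=1$. Consequently,
$$K_S(z;1+\sigma)\le1+\sum_{i=1}^L\big(h(\beta_i)+2\sigma\big)+\max_{k,s}Q_{k,s}.$$

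Hoeffding's lemma, applied conditionally to each term, gives $\mathbb Ee^{\zeta Q_{k,s}}\le e^{\zeta^2L/8}$ for $\zeta>0$. By Jensen's inequality, $\mathbb E\max Q_{k,s}\le\zeta^{-1}\ln(3L/\sigma)+\zeta L/8$. The minimum of this bound over $\zeta$ is $\sqrt{(L/2)\ln(3L/\sigma)}$. With (10) and (7), we get
$$\sum_{i=1}^L\big(1-F(\theta_i)\big)<\sum_{i=1}^Lh(\beta_i)+\tau L.\tag{11}$$

*Step 4: property (d).* Start from the empty list, and let $W$ denote the span of the current list. As long as some $\theta$ has $F(\theta)<g(\operatorname{dist}(\theta,W))-\tau$, append it. Each appended point satisfies $1-F(\theta_i)>h(\beta_i)+\tau$. By (11), the procedure stops before the list has $L$ points. The final $W$ satisfies (d). ∎

The second lemma goes in the opposite direction. No design can beat the Gaussian rates in every direction, even when three levels are examined together.

**Lemma 4.** *Let $b_0,\tau>0$ and $n\ge n_0(b_0,\tau)$. Let $x_1,\dots,x_N\in\mathbb R^n$ have norm at most $1$, let $I_1,I_2,I_3\subset\mathbb I$, and let $b_1,b_2,b_3\in[b_0,\infty]$. Then some $u$ with $\|u\|>1$ satisfies*
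$$\big|\{t\in I_i:\sqrt n\,|x_t^\top u|>b_i\}\big|\le|I_i|\,G(b_i)+\tau N,\qquad i=1,2,3.$$

**Proof.** The matrix $N^{-1}\sum_tx_tx_t^\top$ has trace at most $1$. Its eigenvectors with eigenvalue at most $n^{-1/2}$ therefore span a subspace $U$ of dimension at least $n-\sqrt n$. Let $\xi$ be standard Gaussian in $U$, and put $\sigma=\tau/4$ and $u=(1+\sigma)\xi/\sqrt n$. Then $\|u\|>1$ with probability tending to $1$.

Fix $i$ with $b_i<\infty$, the other case being trivial. Let $\chi(s)$ equal $0$ for $|s|\le b_i/(1+2\sigma)$, equal $1$ for $|s|\ge b_i/(1+\sigma)$, and be affine in $|s|$ in between. Its Lipschitz constant is at most some $\Lambda=\Lambda(b_0,\tau)$. The count in the statement is at most $Nf(\xi)$, where
$$f(\xi)=\frac1N\sum_{t\in I_i}\chi(x_t^\top\xi).$$
Each $x_t^\top\xi$ has variance at most $1$, so (1) gives $\mathbb Ef\le|I_i|G(b_i)/N+2\sigma$.

By the Cauchy–Schwarz inequality and the choice of $U$, the function $f$ is $\Lambda n^{-1/4}$-Lipschitz on $U$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ [4, Thm 3.20] gives $\operatorname{Var}f\le\Lambda^2/\sqrt n$. Thus $f\le\mathbb Ef+2\sigma$ with probability tending to $1$, uniformly in the data. For large $n$, the four required events occur together. ∎

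### 3.2 Main results

Fix $a>0$. For $w\in[0,1]$, write
$$\rho=G(a),\qquad r_+=G\Big(\frac a{1+w}\Big),\qquad r_-=G\Big(\frac a{1-w}\Big),$$
so that $r_-\le\rho\le r_+$. For $0\le T\le T'\le1$, let
$$\Gamma(T,T')=\min_{0\le w\le1}\max\Big\{Tr_+,\ \tfrac12\big[T(r_++r_-)+(T'-T)\rho+1-T'\big]\Big\}.\tag{12}$$
The thresholds are
$$\Delta_m(a)=\max_{0=T_0\le\dots\le T_m=1}\ \min_{1\le j\le m}\Gamma(T_{j-1},T_j),\qquad\Delta_\infty(a)=\min_{0\le T\le1}\Gamma(T,T).$$
They are evaluated in Section 3.3. The function $\Gamma$ is continuous, and (1) shows that each threshold is continuous in $a$. Since $\Gamma(T,T')\ge\Gamma(T,T)-(T'-T)/2$, stages of equal length give
$$\Delta_m(a)\ge\Delta_\infty(a)-\frac1{2m}.\tag{13}$$

**Theorem 5.** *Let Assumptions 1 and 2 hold. Fix $a>0$ and $m\in\{1,2,\dots,\infty\}$, and put $\alpha=a/\sqrt n$. There are constants $n_0,C$, depending only on $a,m,\delta$, such that the following holds for $n\ge n_0$ and $N\ge Cn$.*

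- **(i)** *If $\delta<\Delta_m(a)$, some $m$-stage experiment gives $\operatorname{diam}\Theta\le2\varepsilon/\alpha$ for every output sequence.*
- **(ii)** *If $\delta>\Delta_m(a)$, every $m$-stage experiment gives $\operatorname{diam}\Theta>2\varepsilon/\alpha$ for some output sequence.*

**Proof.** Put $R=\varepsilon/\alpha=1/a$. Then $g(R)=\rho$ and $g((1\pm w)R)=r_\pm$.

*(i)* By (13) we may assume that $m$ is finite. By continuity, choose $\tau\in(0,1)$ and $0=T_0<\dots<T_m=1$ such that $\Gamma(T_{j-1},T_j)>\delta+3\tau$ for all $j$. Let $N_j=\lfloor T_jN\rfloor$. Take $n$ and $N/n$ large enough for Lemma 3, with $d=mL$, to apply to every stage, and for
$$\Gamma(N_{j-1}/N,N_j/N)>\delta+2\tau\qquad(1\le j\le m).\tag{14}$$

The experiment starts with $V_1=\{0\}$. Stage $j$ proceeds as follows.

1. Apply the regressors of Lemma 3 with $V=V_j$.
2. From the outputs of this stage, form the misfit rate $F_j$ and the subspace $W_j$ of Lemma 3(d).
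3. Set $V_{j+1}=V_j+W_j$.

Let $\bar F=\sum_j(N_j-N_{j-1})F_j/N$, so that $\Theta=\{\bar F\le\delta\}$. Consider any $\theta,\theta'$ with $\|\theta-\theta'\|\ge2R$. Let $j\le m$ be the largest index with $\|P_{V_j}(\theta-\theta')\|<\tau$. It exists because $V_1=\{0\}$. Put $T=N_{j-1}/N$ and $T'=N_j/N$.

Let $\beta,\beta'$ be the distances from $\theta,\theta'$ to $V_j$, with the points labelled so that $\beta\ge\beta'$. Then
$$\beta+\beta'\ge\|P_{V_j^\perp}(\theta-\theta')\|\ge2R-\tau.$$
Hence $w=\min\{1,(\beta+\tau)/R-1\}$ lies in $[0,1]$ and satisfies $\beta+\tau\ge(1+w)R$ and $\beta'\ge(1-w)R$. There are three kinds of stages.

- For $i<j$ we have $W_i\subset V_j$. Property (d) and the Lipschitz bound on $g$ give $F_i(\theta)\ge r_+-2\tau$ and $F_i(\theta')\ge r_--2\tau$.
- For $i=j$, property (a) gives $F_j(\theta)+F_j(\theta')\ge\rho-\tau$.
- For $i>j$, property (b) gives $F_i(\theta)+F_i(\theta')\ge1-\tau$.

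Averaging over the stages yields
$$\bar F(\theta)\ge Tr_+-2\tau,\qquad\bar F(\theta)+\bar F(\theta')\ge T(r_++r_-)+(T'-T)\rho+1-T'-4\tau.$$
By (12) and (14), $\max\{\bar F(\theta),\bar F(\theta')\}\ge\Gamma(T,T')-2\tau>\delta$. So the two points cannot both lie in $\Theta$.

*(ii)* Write $\delta=\Delta_m(a)+4\tau$ and fix an experiment. There are integers $N'\le N''$ such that $x_1,\dots,x_{N''}$ depend only on $y_1,\dots,y_{N'}$ and
$$\Gamma(T,T')\le\Delta_m(a)+\tau,\qquad\text{where }T=N'/N,\ T'=N''/N.$$
For finite $m$, take the endpoints of the stage with the smallest value of $\Gamma$. For $m=\infty$ and $N$ large, take $N'=N''$ with $N'/N$ close to a minimizer of $\Gamma(T,T)$. Let $w$ attain the minimum in (12).

Consider the regressors that the experiment produces when all outputs are zero. Apply Lemma 4 to them with $b_0=a/2$ and
$$I_1=I_2=\{1,\dots,N'\},\quad I_3=\{N'+1,\dots,N''\},\quad(b_1,b_2,b_3)=\Big(\frac a{1+w},\frac a{1-w},a\Big).$$
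With the resulting $u$, set $\theta=(1+w)Ru$ and $\theta'=-(1-w)Ru$. Then $\|\theta-\theta'\|>2R$. We construct outputs that keep both points feasible.

Set $y_t=0$ for $t\le N'$. The first $N''$ regressors are then the ones just considered. Let $k_+$ and $k_-$ count the indices $t\le N'$ with $|x_t^\top\theta|>\varepsilon$ and with $|x_t^\top\theta'|>\varepsilon$, respectively. Note that $k_-\le k_+$.

For $N'<t\le N''$ with $|x_t^\top(\theta-\theta')|\le2\varepsilon$, set $y_t=x_t^\top(\theta+\theta')/2$. This output fits both points. Call every other index $t>N'$ *contested*, and let $k_0$ be the number of contested indices. This number does not depend on the outputs still to be chosen. Lemma 4 gives
$$k_+\le N(Tr_++\tau)\le N(\Delta_m(a)+2\tau),$$
$$k_++k_-+k_0\le N\big(2\Gamma(T,T')+3\tau\big)\le N(2\Delta_m(a)+5\tau).$$

For large $N$, the integer $k=\lfloor\delta N\rfloor$ is at least $N(\Delta_m(a)+3\tau)$. Thus $k_\pm\le k$ and $k_0\le(k-k_+)+(k-k_-)$. Output $x_t^\top\theta'$ at the first $\min\{k_0,k-k_+\}$ contested indices, and $x_t^\top\theta$ at the others. Each of the two points then has at most $k$ misfits, so both lie in $\Theta$. ∎

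The proof explains the three terms in the bracket of (12). Up to time $T$, the outputs conceal the direction of $\theta-\theta'$. To do so they cannot follow either candidate, so both accumulate misfits. Between $T$ and $T'$, the open-loop attack is used, which is cheaper but discloses the direction. After $T'$, the experiment probes that direction, and almost every output contradicts one of the two candidates.

The estimator (3) benefits from this without any change to its criterion.

**Corollary 6.** *Under the hypotheses of Theorem 5, let $\delta<\Delta_m(a)$. There are $p\ge1$ and $\sigma>0$, depending only on $a,m,\delta$, with the following property. Take $\ell=|\cdot|^p$ and $\gamma=((1+\sigma)\varepsilon)^{-p}$. For $n$ and $N/n$ large enough, some $m$-stage experiment guarantees that (3) has a maximizer and that every maximizer $\theta^\star$ satisfies*
$$\|\theta^\star-\theta^o\|\le2\varepsilon/\alpha.$$

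**Proof.** By continuity, choose $\sigma>0$ and $\delta'<1/2$ with $\delta<\delta'<\Delta_m(a')$, where $a'=(1+2\sigma)a$. Put $\varepsilon'=(1+2\sigma)\varepsilon$. Theorem 5(i) gives an experiment with
$$\operatorname{diam}\Theta(\varepsilon',\delta')\le2\varepsilon'\sqrt n/a'=2\varepsilon/\alpha.$$
As $p\to\infty$, we have $\kappa=e^{-\gamma\ell(\varepsilon)}\to1$ and $\kappa'=e^{-\gamma\ell(\varepsilon')}\to0$. Fix $p$ such that $(1-\delta)\kappa>1-\delta'+\kappa'$.

Now $\Phi(\theta^o)\ge(1-\delta)\kappa$, whereas $\Phi\le1-\delta'+\kappa'$ outside $\Theta(\varepsilon',\delta')$. The set $\{\Phi\ge\Phi(\theta^o)\}$ is therefore a compact subset of $\Theta(\varepsilon',\delta')$ containing $\theta^o$. Both claims follow. ∎

For $p>2$ this kernel is not positive definite, but it belongs to the class covered by the main theorem of [1]. We do not claim the same thresholds for the Gaussian or Laplacian kernel.

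### 3.3 Explicit thresholds

The following inequality is used here and in Section 3.4.

**Lemma 7.** *Let $a\ge3/2$, let $\omega$ be a random unit vector with $\mathbb E\omega=0$, and let $\|b\|\le1$. Then*
$$\mathbb E\,G\big(a/\|\omega-b\|\big)\ge G(a).$$

**Proof.** Put $f(r)=G(a/r)$, so that $f'(r)=c_0ar^{-2}e^{-a^2/(2r^2)}$. We claim that
$$f(r)\ge f(1)+f'(1)\big(r^2-\tfrac13r^3-\tfrac23\big),\qquad0\le r\le2.\tag{15}$$
Equality holds at $r=1$. On $(0,2)$, the derivative of the difference of the two sides has the sign of
$$\psi(r)=\ln\frac{f'(r)}{f'(1)\,r(2-r)}=\frac{a^2}2(1-r^{-2})-3\ln r-\ln(2-r).$$
We have $\psi(1)=0$ and, since $a^2\ge9/4$,
$$4r^3(2-r)\psi'(r)\ge16r^3-24r^2-9r+18.$$
On $[0,2]$, this cubic is smallest at $r=(2+\sqrt7)/4$, where it equals $(19-7\sqrt7)/2>0$. So $\psi$ is increasing, and (15) follows.

Let $\beta=\|b\|$. The variable $\|\omega-b\|^2$ lies in $[(1-\beta)^2,(1+\beta)^2]$, and its mean $1+\beta^2$ is the midpoint of this interval. Convexity of $s\mapsto s^{3/2}$ gives
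$$\mathbb E\|\omega-b\|^3\le\tfrac12\big[(1-\beta)^3+(1+\beta)^3\big]=1+3\beta^2.$$
It remains to take expectations in (15) with $r=\|\omega-b\|$. ∎

**Proposition 8.** *Let $\rho=G(a)$.*

- **(i)** *For every $a>0$,*
$$\Delta_1(a)=\frac\rho2,\qquad\Delta_\infty(a)=\min_{0\le w\le1}\frac{r_+}{1+r_+-r_-}.$$
- **(ii)** *If $a\ge1$, then $\Delta_\infty(a)=\rho$.*
- **(iii)** *If $a\ge3/2$ and $m$ is finite, then, with $q=(1-\rho)/\rho$,*
$$\Delta_m(a)=\rho-\frac{1-2\rho}{2(q^m-1)}.$$
*In particular, $\Delta_2(a)=\rho-\rho^2/2$.*
- **(iv)** *As $a\to0$, $1-2\Delta_1(a)\sim c_0a$ and $1-2\Delta_\infty(a)\sim c_0a/4$.*

**Proof.** *(i)* We have $\Delta_1=\Gamma(0,1)=\rho/2$. Now fix $w$ and let $T'=T$. The two entries of the maximum in (12) are affine in $T$. They equal $0$ and $1/2$ at $T=0$, the first is increasing, and they meet at $T=1/(1+r_+-r_-)$. The minimum over $T$ is thus the smaller of $1/2$ and $r_+/(1+r_+-r_-)$. At $w=1$ this fraction is below $1/2$, which proves the formula.

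*(ii)* The fraction equals $\rho$ at $w=0$. It is at least $\rho$ exactly when
$$(1-\rho)(r_+-\rho)\ge\rho(\rho-r_-).$$
As $\rho\le G(1)<1/3$, it suffices to show $2(r_+-\rho)\ge\rho-r_-$. Let $f(r)=G(a/r)$. For $0\le s<1$,
$$\ln\frac{f'(1-s)}{f'(1+s)}=2\ln\frac{1+s}{1-s}-\frac{2a^2s}{(1-s^2)^2}\le\sum_{k\ge0}\Big(\frac4{2k+1}-2(k+1)\Big)s^{2k+1}\le2s-\frac83s^3.$$
The last expression is at most $2/3<\ln2$. Integrating $f'(1-s)\le2f'(1+s)$ over $[0,w]$ gives the claim.

*(iii)* Lemma 7 with $\omega=\pm1$ and $b=w$ gives $r_++r_-\ge2\rho$. Both entries in (12) are therefore smallest at $w=0$, where the second dominates. With $S_j=1-T_j$, this gives
$$\Gamma(T_{j-1},T_j)=\rho-\frac\rho2\,(S_{j-1}-qS_j).$$
Since $\sum_{j=1}^mq^{j-1}(S_{j-1}-qS_j)=1$, the largest of the numbers $S_{j-1}-qS_j$ is at least $(q-1)/(q^m-1)$. All of them equal this value for $S_j=(q^{m-j}-1)/(q^m-1)$. Finally, $\rho(q-1)=1-2\rho$.

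*(iv)* First, $1-2\Delta_1=H(a)\sim c_0a$. Next, by (i),
$$1-2\Delta_\infty=\max_{0\le w\le1}\frac{1-r_+-r_-}{1+r_+-r_-}.$$
The choice $w=1$ gives $H(a/2)/(1+G(a/2))$, which is positive and asymptotic to $c_0a/4$. At a maximizer, the numerator is thus positive, so
$$r_-<1-r_+\le c_0a/(1+w).$$
This forces $a/(1-w)\to\infty$, and hence $w\to1$. The maximum is at most $c_0a/[(1+w)(2-2c_0a)]\sim c_0a/4$. ∎

Compare Corollary 6 and part (ii) with the limits (5) and (6). For $a\ge1$, the MCE keeps the best error bound that the theorem of [1] can express, while tolerating asymptotically twice as many outliers. The same matrix $X$ would not offer this protection if it were replayed in open loop. The extra robustness comes from the dependence of $X$ on the outputs, which $\rho_\alpha(X)$ does not record.

### 3.4 Minimax estimation error

The diameter determines the best estimation error only up to a constant factor. Let
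$$E_m=\inf_{m\text{-stage experiments}}\ \sup_{y_1,\dots,y_N}\operatorname{rad}\Theta$$
be the minimax error over all $m$-stage experiments and all estimators. Denote by $e_m^-(\delta)$ and $e_m^+(\delta)$ the lower and upper limits of $E_m/(\varepsilon\sqrt n)$ as $n\to\infty$ and $N/n\to\infty$, with $\delta$ fixed. Statements about $e_m^\pm$ hold for both signs.

**Theorem 9.** *Let Assumptions 1 and 2 hold.*

- **(i)** *If $\delta<G(3/2)=0.1336\ldots$, then*
$$e_\infty^\pm(\delta)=\frac1{G^{-1}(\delta)}<\frac1{G^{-1}(2\delta)}\le e_1^-(\delta).$$
*The closed-loop value is unchanged if the positions of the outliers are disclosed after the experiment.*
- **(ii)** *As $\delta\to0$, $e_1^\pm(\delta)\sim\sqrt2/G^{-1}(\delta)$.*
- **(iii)** *As $\delta\to1/2$,*
$$e_1^\pm(\delta)\sim\frac{c_0}{1-2\delta},\qquad e_\infty^\pm(\delta)\sim\frac{c_0}{4(1-2\delta)}.$$

**Proof.** *(i) Lower bounds.* The open-loop bound follows from Theorem 5(ii), since $\Delta_1=\rho/2$ and $\operatorname{rad}\Theta\ge\frac12\operatorname{diam}\Theta$.

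For the closed-loop bound, let $G(a)<\delta$ and let all outputs be zero. By (6), for large $n$ some unit vector $u$ has $|x_t^\top u|\ge a/\sqrt n$ for at most $\delta N$ indices. The points $\pm u/a$ are then both feasible and have the same outlier positions. Even with these positions known, no estimator can guarantee an error below $1/a$. Let $a$ decrease to $G^{-1}(\delta)$.

*Upper bound.* Take $3/2\le a<G^{-1}(\delta)$ and $\rho=G(a)$, so that $\delta<\rho<1/6$. Choose $\tau$ and $m$ with $2\tau+4/m<\rho-\delta$. Run the experiment from the proof of Theorem 5(i), with $m$ stages of nearly equal lengths, each at most $2N/m$.

The set $\Theta$ is closed, being a finite union of polyhedra, and it is bounded by Lemma 3(a). Suppose that its smallest enclosing ball $\mathcal B$ has centre $\theta_c$ and radius $R'\ge1/a$. The centre lies in the convex hull of $\Theta\cap\partial\mathcal B$. So there is a finitely supported probability $\nu$ on $\Theta\cap\partial\mathcal B$ with mean $\theta_c$.

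Say that a pair $(\theta,\theta')$ *splits at stage $j$* if
$$\|P_{V_j}(\theta-\theta')\|<\tau\le\|P_{V_{j+1}}(\theta-\theta')\|.$$
Let $\pi_j$ be the $\nu\otimes\nu$-probability of this event. The subspaces increase, so a pair splits at most once and $\sum_j\pi_j\le1$. We claim that
$$\mathbb E_\nu F_j\ge\rho-2\tau-2\pi_j.\tag{16}$$

We may assume $\mathbb E_\nu F_j<\rho$. Markov's inequality then gives $\nu\{F_j\le1/3\}\ge1/2$. Hence there is a point $\theta_0$ with $F_j(\theta_0)\le1/3$ such that the points splitting from $\theta_0$ at stage $j$ have $\nu$-mass at most $2\pi_j$.

Let $b$ be the point of $\mathcal B$ nearest to $P_{V_{j+1}}\theta_0$. For $\theta$ in the support of $\nu$, put $r(\theta)=\|\theta-b\|/R'\in[0,2]$. If $\theta$ does not split from $\theta_0$ at stage $j$, there are two cases.

- Suppose $\|P_{V_j}(\theta-\theta_0)\|\ge\tau$. Lemma 3(b) gives $F_j(\theta)\ge2/3-\tau$, while $G(a/r(\theta))\le G(3/4)<1/2$.
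- Suppose $\|P_{V_{j+1}}(\theta-\theta_0)\|<\tau$. Projection onto $\mathcal B$ fixes $\theta$ and does not increase distances, so
$$\operatorname{dist}(\theta,W_j)\ge\|\theta-P_{V_{j+1}}\theta\|\ge\|\theta-P_{V_{j+1}}\theta_0\|-\tau\ge\|\theta-b\|-\tau.$$
Lemma 3(d) then gives $F_j(\theta)\ge g(R'r(\theta))-2\tau$.

Since $R'\ge1/a$, in both cases $F_j(\theta)\ge G(a/r(\theta))-2\tau$. Lemma 7, applied to $\omega=(\theta-\theta_c)/R'$ and the point $(b-\theta_c)/R'$, gives $\mathbb E_\nu G(a/r(\theta))\ge\rho$. Discarding the splitting points costs at most $2\pi_j$, which proves (16).

Averaging (16) over the stages gives $\delta\ge\mathbb E_\nu\bar F\ge\rho-2\tau-4/m$, a contradiction. Thus $\operatorname{rad}\Theta<1/a$. Let $a$ increase to $G^{-1}(\delta)$.

*(ii)* Jung's theorem implies $\operatorname{rad}\Theta\le\operatorname{diam}\Theta/\sqrt2$. With Theorem 5(i), this gives $e_1^+\le\sqrt2/G^{-1}(2\delta)$.

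For the lower bound, fix $k\ge2$ and put $a=G^{-1}(\delta/k^2)$. Given open-loop regressors, take a regular simplex with $k$ vertices $\theta_i$ and edge length $2/a$, and rotate it uniformly at random. Call $t$ *bad* if $|x_t^\top(\theta_i-\theta_{i'})|>2\varepsilon$ for some pair of vertices. Each index is bad with probability at most $\binom k2(G(a)+o(1))$, which is below $\delta$ for large $n$. Some rotation therefore has at most $\delta N$ bad indices.

Let $y_t$ be the midpoint of the range of the numbers $x_t^\top\theta_i$. All vertices are then feasible, so
$$\operatorname{rad}\Theta\ge\frac{\sqrt2}a\sqrt{1-1/k}.$$
For each fixed $c>0$, we have $G^{-1}(c\delta)\sim\sqrt{2\ln(1/\delta)}$ as $\delta\to0$. Letting $\delta\to0$ and then $k\to\infty$ proves (ii).

*(iii)* Let $m\in\{1,\infty\}$. If $\delta>\Delta_m(a)$, Theorem 5(ii) gives $e_m^-\ge1/a$.

If $\delta<\Delta_m(a)$, use the experiment of Theorem 5(i). Since $3\delta<3/2$, Lemma 3(c) shows that $\Theta$ contains no three points at mutual distances at least $12$. If nonempty, $\Theta$ is thus covered by two balls of radius $12$ centred in $\Theta$. The two centres are at most $2/a$ apart, so their midpoint is within $1/a+12$ of every point of $\Theta$. Hence $e_m^+\le1/a+12$.

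By Proposition 8(iv), as $\delta\to1/2$ both bounds can be applied with $a\sim(1-2\delta)/c_0$ for $m=1$, and with $a\sim4(1-2\delta)/c_0$ for $m=\infty$. The additive constant is negligible in this limit. ∎

### 3.5 A remark on FIR systems

The impossibility statements in Theorems 5 and 9 use only $\|x_t\|\le1$. They therefore apply to the finite impulse response (FIR) regressors considered in [1], under this norm bound and any deterministic feedback law with the stated number of stages. The construction, however, needs Assumption 1. It adds to each regressor a small component in a prescribed subspace, which the shift structure of FIR regressors need not permit. We do not claim that the thresholds are attained by FIR experiments.

## 4 Numerical illustration

The table evaluates the limiting formulas of Proposition 8, and is not the output of a simulation. A dash marks a case outside the range of the closed form.

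| $a$ | Richness $\rho$ | Open loop | Two stages | Three stages | Unlimited feedback |
|---|---|---|---|---|---|
| $1.645$ | $10.0\%$ | $5.0\%$ | $9.5\%$ | $9.9\%$ | $10.0\%$ |
| $1.5$ | $13.4\%$ | $6.7\%$ | $12.5\%$ | $13.2\%$ | $13.4\%$ |
| $1$ | $31.7\%$ | $15.9\%$ | – | – | $31.7\%$ |

For $a\ge3/2$, the optimal two-stage experiment reserves a proportion $\rho$ of the samples for its second stage. In the first row, redesigning only the last tenth of the experiment yields nine tenths of the possible gain.

With $10\%$ of outliers, the proportion used in the last experiment of [1], Theorem 9 gives a limiting minimax error of $0.608\,\varepsilon\sqrt n$ in closed loop. In open loop, the limiting error is at least $0.780\,\varepsilon\sqrt n$.

## 5 Conclusion

We have determined, for freely assignable unit regressors in high dimension, how far feedback can improve the outlier guarantee of [1]. The threshold for the diameter of the feasible set is exact for every number of stages. For $a\ge1$, unlimited feedback raises it from half the best attainable richness to that richness itself. A correntropy estimator with a high-power loss keeps the error bound $2\varepsilon/\alpha$ below each threshold.

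The minimax error was obtained exactly for $\delta<G(3/2)$ and asymptotically as $\delta\to1/2$. Its value in between remains open, as do the thresholds in fixed dimension and for FIR systems. The constants $n_0$ and $C$ were not optimized, and we give no efficient algorithm for the nonconvex search in Lemma 3(d).

## References

[1] L. Bako. Robustness analysis of a maximum correntropy framework for linear regression. *Automatica*, 87, 2018. arXiv:1703.04829.

[2] E.-W. Bai, H. Cho, R. Tempo, and Y. Ye. Optimization with few violated constraints for linear bounded error parameter estimation. *IEEE Transactions on Automatic Control*, 47, 2002.

[3] E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] M. Braverman, K. Efremenko, G. Kol, R. R. Saxena, and Z. Zhang. Round-vs-resilience tradeoffs for binary feedback channels. In *Innovations in Theoretical Computer Science*, 2025.

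[6] B. Chen, L. Xing, H. Zhao, B. Xu, and J. C. Príncipe. Robustness of maximum correntropy estimation against large outliers. arXiv:1703.08065, 2017.

[7] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

[8] Y. Filmus, S. Moran, and E. Nesterova. Optimal reconstruction from linear queries. arXiv:2605.19625, 2026.

[9] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[10] M. Gupta, V. Guruswami, and R. Y. Zhang. Binary error-correcting codes with minimal noiseless feedback. arXiv:2212.05673, 2022.

[11] L. Pronzato and E. Walter. Robustness to outliers of bounded-error estimators and consequences on experiment design. In *Bounding Approaches to System Identification*. Plenum Press, 1996.

[12] R. M. Roth. Analog error-correcting codes. *IEEE Transactions on Information Theory*, 66, 2020.

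[13] J. Spencer and P. Winkler. Three thresholds for a liar. *Combinatorics, Probability and Computing*, 1, 1992.

[14] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[15] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis. Optimal asymptotic identification under bounded disturbances. *IEEE Transactions on Automatic Control*, 38, 1993.

[16] R. Vershynin. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.
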